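# Minimax Dual Control of Scalar Positive Systems: A Short Proof for Input-Sign Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bencherki, Meijer and Rantzer recently gave an exact solution of the minimax dual control problem for the positive system $x_{t+1}=ax_t\pm bu_t+w_t$. In this problem the input sign is unknown, the state cost is linear, inputs may be randomized, and the disturbance sees the current input. We give a short, self-contained proof for all $a\ge0$ at once. One identity for the Bellman operator yields the value iterates, their limit and the minimizing input. The optimal cost and $\ell_1$-gain are attained by a controller that learns nothing: for $a\ge\frac12$ it tosses one coin and then alternates the sign of its gain. One clause of the original theorems is false as stated: the randomized Bellman minimizer, driven by the realized histories, need not be optimal in closed loop. We give a counterexample and prove that the same feedback law is optimal once a zero-mean term is added to the histories.

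## 1 Introduction

When a plant is not fully known, the input both regulates the state and produces information about the dynamics. The study of this double role goes back to Feldbaum [1]. In its minimax form, an adversary selects the model as well as the disturbance, and an unknown input sign is a standard test case [2]. Rantzer turned such problems into dynamic games on a hyperstate that records how well each model fits the data [3]. He then used randomized inputs to obtain explicit solutions of Bellman equations and inequalities with quadratic costs [4, 5].

For positive systems, linear costs and linear storage functions take the place of quadratic ones [6]. Bencherki, Meijer and Rantzer [7] treated the scalar positive system with unknown input sign. Their main result is stated as Theorem 2 for $a\ge\frac12$ and Theorem 3 for $a<\frac12$. It gives the value iterates, the optimal gain, the optimal cost and a policy. Their proof, the only one we know, combines a general dynamic programming theorem with a long case analysis.

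In this paper we prove the result without either, and we correct its claim about the closed loop. The formulas, the three worst-case disturbances and the randomization between two extreme inputs are from [7]. Two further ideas are borrowed. The first is simultaneous stabilization by periodic feedback, due to Khargonekar, Poolla and Tannenbaum [8]; see also [9, Section 4.1]. The second comes from games with incomplete information, where the uninformed player updates a vector with one payoff allowance for each possible state of nature [10, 11].

### 1.1 Contributions

*(C1).* We compute the Bellman operator by one identity and find the critical gain by testing the two endpoints of an interval. No regions of the hyperstate space are treated separately, and no recursion is solved.

*(C2).* We obtain the value of the control problem directly, using a randomly switched linear gain and a linear storage function. In particular, the minimax value can be attained without estimating the sign.

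*(C3).* We show that the closed-loop policy of [7] is suboptimal for every $a>0$ when the disturbance weight is $\gamma=1+2a$. We prove that a corrected version is optimal whenever the value is finite.

### 1.2 Organization

Section 2 states the problem and motivates the solution. Section 3 introduces the hyperstate and the Bellman operator. Section 4 contains the results, and Section 5 concludes. The one auxiliary lemma is in Appendix A, and the theorems are proved in Appendix B. The proofs use no result from the references.

## 2 Preliminaries and previous work

### 2.1 Notation

Throughout, $a\ge0$, $b>0$ and $\gamma\ge0$. A sign $\sigma\in\{+,-\}$ is identified with $\pm1$. Expectations of vectors are taken componentwise, and constraints on random variables hold almost surely.

### 2.2 Minimax dual control under input-sign uncertainty

Consider
$$
x_{t+1}=ax_t+\sigma bu_t+w_t,\qquad x_t\ge0,\qquad |bu_t|\le ax_t .
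$$
A policy $\mu$ computes $u_t$ from $x_0,\dots,x_t$, $u_0,\dots,u_{t-1}$ and a private random seed. The adversary knows $\mu$ and fixes a sign $\sigma$ and a horizon $T$. It then chooses each $w_t$ as an integrable function of $x_0,\dots,x_t$ and $u_0,\dots,u_t$, subject to $x_{t+1}\ge0$. Thus, as in [5, 7], the disturbance may respond to the realized input.

**Problem 1.** Determine $J_\star(x_0)=\inf_\mu J_\mu(x_0)$ and a minimizing policy, where
$$
J_\mu(x_0)=\sup_{\sigma,\,w,\,T}\ \mathbb E\sum_{t=0}^{T}\bigl(x_t-\gamma|w_t|\bigr).
$$

The smallest $\gamma$ for which $J_\star$ is finite is the optimal $\ell_1$-gain.

The work in [7] relates Problem 1 to value iteration through a general equivalence theorem. It then minimizes over the input in three regions of the hyperstate space, a step that is carried out five times. The resulting recursion is solved and analyzed separately for $a>\frac12$, $a=\frac12$ and $a<\frac12$, with further cases for $\gamma$.

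### 2.3 Motivation

Two elementary controllers explain the critical gain.

**Example 1 (Alternating the sign).** Let $bu_t=(-1)^ts_0\,ax_t$, where $s_0=\pm1$ is a fair coin. For either $\sigma$, the closed-loop multiplier alternates between $0$ and $2a$. Whatever enters the state is therefore removed within two steps. A disturbance $w_t$ adds at most $(1+2a)|w_t|$ to the sum of the states, and the initial state contributes $(1+a)x_0$ on average. Hence
$$
J_\star(x_0)\le(1+a)x_0\qquad\text{whenever }\gamma\ge1+2a .
$$

The second controller is $u_t=0$, which has gain $1/(1-a)$ when $a<1$. We will see that the better of these two gains is optimal, and that Example 1 gives the optimal cost whenever it applies.

## 3 Framework for minimax dual control

### 3.1 Reformulated problem

A hyperstate is a vector $y=(x,z^+,z^-)\in[0,\infty)\times\mathbb R^2$. Given an input $u$ and a next state $v\ge0$, its successor is
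$$
y'=\bigl(v,\ z^++|v-ax-bu|,\ z^-+|v-ax+bu|\bigr).\tag{3.1}
$$
Define the linear functions
$$
\ell_\sigma(y)=x-\gamma z^\sigma,\qquad
L_h(y)=hx-\tfrac\gamma2(z^++z^-),\qquad
\delta(y)=\tfrac\gamma2(z^+-z^-).
$$
Let $m(y)$ be the point of $[-ax,ax]$ nearest to $\delta(y)$, and put
$$
\Phi_h=\max\{\ell_+,\ \ell_-,\ L_h\}.
$$
Since $L_1$ is the average of $\ell_+$ and $\ell_-$, we have $\Phi_1=\max\{\ell_+,\ell_-\}$.

Let $y_t$ evolve by (3.1) from $y_0=(x_0,0,0)$, with $v_t=x_{t+1}$. For fixed $\sigma$, choosing $w_t$ is the same as choosing $v_t$, and $z^\sigma_{T}=\sum_{t<T}|w_t|$. Consequently,
$$
\begin{aligned}
J_\mu(x_0)&=\sup_{v,\,T}\Bigl\{\mathbb E\sum_{t\le T}x_t-\gamma\min_\sigma\mathbb E z^\sigma_{T+1}\Bigr\}\\
&=\sup_{v,\,T}\Bigl\{\mathbb E\sum_{t<T}x_t+\Phi_1(\mathbb Ey_T)\Bigr\}.
\end{aligned}\tag{3.2}
$$
The second equality holds because the best final disturbance is $w_T=0$. The first line is the cost in [7, Problem 3], which we state as follows.

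**Problem 2.** Minimize (3.2) over the policies of Problem 1 that have the form $u_t=\eta_t(y_t)$, where the maps $\eta_t$ may depend on the random seed.

The random choices made at different times need not be independent.

### 3.2 Minimax dynamic programming

As in [5, 7], value functions take an integrable random hyperstate $y$ as their argument. A random input $u$ is *admissible* if $|bu|\le ax$. Set
$$
\mathcal F_uV(y)=\sup_{v\ge0}\bigl\{\mathbb Ex+V(y')\bigr\},\qquad
\mathcal FV(y)=\inf_{u\text{ admissible}}\mathcal F_uV(y),
$$
where $v$ is integrable and may depend on $(y,u)$. Value iteration is the sequence
$$
V_0(y)=\Phi_1(\mathbb Ey)=\max_\sigma\mathbb E[x-\gamma z^\sigma],\qquad V_{k+1}=\mathcal FV_k .
$$

## 4 Main results

### 4.1 Exact solution of the Bellman equation

Define
$$
f(h)=1+2ah-a\gamma,\qquad h_0=1,\qquad h_1=1+a,\qquad h_{k+1}=f(h_k)\quad(k\ge1),
$$
and
$$
\gamma_\star=\begin{cases}1+2a,&a\ge\frac12,\\[2pt] \frac1{1-a},&a<\frac12,\end{cases}
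\qquad
H=\begin{cases}1+a,&a\ge\frac12,\\[2pt] \max\bigl\{1+a,\ \frac{1-a\gamma}{1-2a}\bigr\},&a<\frac12.\end{cases}
$$

**Theorem 1.** *For all $a\ge0$, $b>0$ and $\gamma\ge0$, the following hold.*

*(i) For $k\ge1$, the iterate $V_k$ is finite if and only if $\gamma\ge\max_{0\le j<k}h_j$. In that case*
$$
V_k(y)=\Phi_{\max\{h_1,h_k\}}(\mathbb Ey).
$$

*(ii) The iterates have a finite limit if and only if $\gamma\ge\gamma_\star$. The limit is $V_\star(y)=\Phi_H(\mathbb Ey)$. If $\gamma\ge1+2a$, then $V_k=V_\star$ for all $k\ge1$.*

*(iii) Let $\gamma\ge\gamma_\star$. Then $\mathcal FV_\star=V_\star$. At a deterministic hyperstate $y$, the minimum is attained by the random input with*
$$
|bu|=ax,\qquad \mathbb E[bu]=m(y).\tag{4.1}
$$
*If $a<\frac12$ and $\gamma=\gamma_\star$, then $H=\gamma_\star$, and the minimum is also attained by the deterministic input*
$$
bu=m(y).\tag{4.2}
$$

*(iv) Problems 1 and 2 have finite values if and only if $\gamma\ge\gamma_\star$, and both values then equal $Hx_0$. An optimal policy for both is*
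$$
bu_t=s_t\,ax_t,\tag{4.3}
$$
*where $s_0=\pm1$ is a fair coin and, independently at each step, the sign is reversed with probability*
$$
p=\min\Bigl\{1,\ \frac{\gamma-1}{2H-2}\Bigr\}\qquad(p=1\text{ if }a=0).
$$

*Proof.* See Appendix B.1. ∎

**Remark 1.** Writing out $\Phi_h$ gives the expressions for $V_k$ and $V_\star$ in [7, Theorems 2 and 3]. The rule (4.1) is the three-case policy stated there. It gives $u=\frac ab x\,\operatorname{sign}(z^+-z^-)$ when $|z^+-z^-|>2ax/\gamma$. Otherwise it gives $\mathbb Eu=\gamma(z^+-z^-)/(2b)$ and $\mathbb E|u|=\frac ab x$. The rule (4.2) is the policy of [7, Theorem 3(iii)].

**Remark 2.** If $\gamma\ge1+2a$, then $p=1$, and (4.3) is the controller of Example 1. For $a\ge\frac12$, this covers every $\gamma$ for which the value is finite.

### 4.2 Realization of the optimal dual policy

Theorems 2 and 3 of [7] make one further assertion: the Bellman minimizer, evaluated at the realized hyperstate $y_t$, is optimal in closed loop. This is true for (4.2), but it is false for (4.1).

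**Example 2 (Realized histories are not enough).** Let $a>0$, $b=1$, $\gamma=1+2a$ and $x_0=1$, so that $J_\star=1+a$. Apply (4.1) at $y_t$. The adversary takes $\sigma=+$, $T=3$, $w_0=a-u_0$ and $w_t=0$ for $t\ge1$. There are two equally likely cases.

- If $u_0=a$, then $w_0=0$ and $y_1=(2a,0,2a)$. Since $\delta(y_1)=-\gamma a<-ax_1$, we get $u_1=-ax_1$ and $x_2=x_3=0$. The cost is $1+2a$.
- If $u_0=-a$, then $w_0=2a$ and $y_1=(2a,2a,0)$. Hence $u_1=ax_1$ and $y_2=(4a^2,2a,4a^2)$. Now $\delta(y_2)=a-4a^3$, so $x_3$ has conditional mean $ax_2+m(y_2)=\min\{a,8a^3\}$. Since $x_1+x_2=\gamma w_0$, the conditional cost is $1+\min\{a,8a^3\}$.

The expected cost is $1+a+\frac12\min\{a,8a^3\}>J_\star$. For $a=1$, it is $5/2$ instead of $2$.

The reason is that $V_\star$ is a maximum of expectations. Once $y_t$ is random, the minimizer in Lemma 1 below is computed from $\mathbb Ey_t$. With that input, $\mathbb Ex_t+V_\star(y_{t+1})\le V_\star(y_t)$, and summing gives the claimed cost $Hx_0$. However, $\mathbb Ey_t$ depends on the adversary's strategy, which the controller does not observe. The next theorem keeps the feedback law of [7] and uses only observed quantities.

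**Theorem 2.** *Let $\gamma\ge\gamma_\star$. Define $\hat y_t=(x_t,\hat z_t^+,\hat z_t^-)$ by $\hat z_0^\pm=0$ and*
$$
\hat z^\sigma_{t+1}=\hat z^\sigma_t+|x_{t+1}-ax_t-\sigma bu_t|+\frac\sigma\gamma\bigl(bu_t-m(\hat y_t)\bigr).\tag{4.4}
$$

*(i) The policy that draws $u_t$, conditionally on the past, according to (4.1) at $\hat y_t$ is optimal for Problem 1.*

*(ii) If $a<\frac12$ and $\gamma=\gamma_\star$, then (4.2) at the uncorrected hyperstate $y_t$ is optimal for Problems 1 and 2. It produces $u_t=0$ for all $t$.*

*Proof.* See Appendix B.2. ∎

## 5 Conclusion and future work

For the scalar positive system with unknown input sign, the Bellman operator acts on the functions $\Phi_h$ through a monotone map of the single number $h$. The critical gain is attained by alternating the sign of the feedback or by applying no input. The optimal cost is attained by a random switching rule that uses no data. The dual feedback law of [7] also attains it, provided that the histories account for the controller's own random choices.

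Two questions remain:

*(1)* For which $a$ and $\gamma$ is the uncorrected randomized policy optimal?

*(2)* Does a correction like (4.4) exist for vector-valued systems or for quadratic costs?

## Appendix A. Auxiliary lemma

Put
$$
g(h)=\max\{1+a,\ f(h)\}=1+a\max\{1,\ 2h-\gamma\}.
$$

**Lemma 1.** *Let $h\ge1$ and $V(y)=\Phi_h(\mathbb Ey)$, and let $u$ be admissible. If $h>\gamma$, then $\mathcal F_uV(y)=+\infty$, even when $v$ is restricted to constants. If $h\le\gamma$, then*
$$
\mathcal F_uV(y)=\max\Bigl\{L_{1+a}(\mathbb Ey)+\bigl|\mathbb E[bu]-\delta(\mathbb Ey)\bigr|,\ \ L_{f(h)}(\mathbb Ey)+(\gamma-h)\,\mathbb E\bigl[ax-|bu|\bigr]\Bigr\},\tag{A.1}
$$
*and the supremum over $v$ is attained by one of $ax+bu$, $ax-bu$ and $ax+|bu|$. In this case $\mathcal FV(y)=\Phi_{g(h)}(\mathbb Ey)$, and $u$ is a minimizer whenever*
$$
\mathbb E[bu]=m(\mathbb Ey),\qquad(\gamma-h)(ax-|bu|)=0.\tag{A.2}
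$$

*Proof.* Since $\frac12(|r-q|+|r+q|)=\max\{|r|,|q|\}$, the update (3.1) increases $\frac12(z^++z^-)$ by $\max\{|v-ax|,|bu|\}$. This is at most $v+ax$. So if $h>\gamma$, then $L_h(\mathbb Ey')\to\infty$ along constants $v\to\infty$.

Now let $1\le h\le\gamma$. Then
$$
\gamma|v-ax-\sigma bu|\ge v-ax-\sigma bu,\qquad
\gamma\max\{|v-ax|,|bu|\}\ge h(v-ax)+(\gamma-h)|bu| .
$$
These give, for every realization,
$$
x+\ell_\sigma(y')\le L_{1+a}(y)+\sigma\bigl(bu-\delta(y)\bigr),\tag{A.3}
$$
$$
x+L_h(y')\le L_{f(h)}(y)+(\gamma-h)(ax-|bu|).\tag{A.4}
$$
Equality holds at $v=ax+\sigma bu\ge0$ and at $v=ax+|bu|\ge0$, respectively. Taking expectations, and then the largest of the three bounds, proves (A.1).

Because $|\mathbb E[bu]|\le a\,\mathbb Ex$, the conditions (A.2) minimize both entries of (A.1) simultaneously. They are met by $bu=s\,ax$, where $s$ is an independent random sign with $\mathbb E[s]\,a\,\mathbb Ex=m(\mathbb Ey)$. To identify the minimum, note that $\max\{\ell_+,\ell_-\}=L_{1+a}+|\delta|-ax$ and $|m-\delta|=\max\{0,|\delta|-ax\}$. Therefore
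$$
\max\bigl\{L_{1+a}+|m-\delta|,\ L_{f(h)}\bigr\}=\max\{\ell_+,\ \ell_-,\ L_{1+a},\ L_{f(h)}\}=\Phi_{g(h)} .\tag{A.5}
$$
∎

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 1

*Proof of (i).* Let $H_k=\max_{0\le j\le k}h_j$. The map $f$ is nondecreasing, so the sequence $h_1,h_2,\dots$ is monotone, and $H_k=\max\{h_1,h_k\}$ for $k\ge1$. If $\gamma\ge1$, then $f(h_0)\le h_1$, and hence
$$
g(H_k)=\max\{h_1,f(h_0),f(h_1),\dots,f(h_k)\}=H_{k+1}.
$$
Starting from $V_0(y)=\Phi_{H_0}(\mathbb Ey)$, Lemma 1 gives $V_{k+1}(y)=\Phi_{H_{k+1}}(\mathbb Ey)$ as long as $H_k\le\gamma$. At the first $k$ with $H_k>\gamma$, it gives $V_{k+1}\equiv+\infty$, and all later iterates are then infinite too.

*Proof of (ii).* Let
$$
S=\{h:\ 1+a\le h\le\gamma,\ \ f(h)\le h\}.
$$
By induction, every element of $S$ is an upper bound for all the $h_j$. Conversely, if $H_k\le\gamma$ for all $k$, then $\lim H_k$ is a fixed point of $g$ and so belongs to $S$. Thus all iterates are finite if and only if $S\ne\emptyset$, and then $H_k$ increases to $\min S$.

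Since $f(h)-h$ is affine, $S$ is nonempty if and only if it contains $1+a$ or $\gamma$. Substitution gives
$$
1+a\in S\iff\gamma\ge1+2a,\qquad\quad\gamma\in S\iff(1-a)\gamma\ge1 .
$$
As $(1-a)(1+2a)=1+a(1-2a)$, at least one of these holds exactly when $\gamma\ge\gamma_\star$.

In that case $\min S=H$. Indeed, $1+a\in S$ if $a\ge\frac12$, while for $a<\frac12$ the condition $f(h)\le h$ reads $h\ge\frac{1-a\gamma}{1-2a}$. If $\gamma\ge1+2a$, then $\min S=1+a=H_1$, so the limit is reached at $k=1$. We have also shown that
$$
1\le H\le\gamma,\qquad g(H)=H\qquad\text{for }\gamma\ge\gamma_\star .\tag{B.1}
$$

*Proof of (iii).* Apply Lemma 1 with $h=H$ and use (B.1). The input (4.1) satisfies (A.2). If $a<\frac12$ and $\gamma=\frac1{1-a}$, the formula for $H$ gives $H=\gamma$, so (4.2) satisfies (A.2) as well.

*Proof of (iv), lower bound.* Fix any policy $\mu$, and suppose that $V_T$ is finite. For $t=0,\dots,T-1$ in turn, Lemma 1 lets the adversary choose one of the three causal responses $ax_t\pm bu_t$, $ax_t+|bu_t|$ as $v_t$, so that
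$$
\mathbb Ex_t+V_{T-t-1}(y_{t+1})\ge V_{T-t}(y_t).
$$
Summing and using (3.2) gives $J_\mu(x_0)\ge V_T(y_0)$. For $\gamma\ge\gamma_\star$, letting $T\to\infty$ yields $J_\mu(x_0)\ge Hx_0$.

For $\gamma<\gamma_\star$, let $V_T$ be the first infinite iterate. The same choices for $t\ge1$ give $J_\mu(x_0)\ge x_0+V_{T-1}(y_1)$ for every constant $v_0\ge0$. By Lemma 1, the right side is unbounded in $v_0$.

*Proof of (iv), upper bound.* Let $\gamma\ge\gamma_\star$. Use the policy (4.3), which is allowed in both problems, and fix $\sigma$. Then
$$
x_{t+1}=(1+\sigma s_t)\,ax_t+w_t .
$$
Put $\alpha_t=1$ if $\sigma s_t=-1$, and $\alpha_t=2H-1$ if $\sigma s_t=1$. By the choice of $p$,
$$
\beta_t:=\mathbb E[\alpha_{t+1}\mid s_0,\dots,s_t]=
\begin{cases}\min\{2H-1,\ \gamma\},&\sigma s_t=-1,\\ \max\{1,\ 2H-\gamma\},&\sigma s_t=1.\end{cases}
$$
It follows from (B.1) that $1\le\beta_t\le\gamma$ and $\alpha_t=1+(1+\sigma s_t)\,a\beta_t$. Hence
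$$
x_t-\gamma|w_t|+\beta_tx_{t+1}=\alpha_tx_t+\beta_tw_t-\gamma|w_t|\le\alpha_tx_t .
$$
The state $x_{t+1}$ is a function of $s_0,\dots,s_t$, so $\mathbb E[\beta_tx_{t+1}]=\mathbb E[\alpha_{t+1}x_{t+1}]\ge0$. Taking expectations and summing gives
$$
\mathbb E\sum_{t=0}^T\bigl(x_t-\gamma|w_t|\bigr)\le\mathbb E[\alpha_0]\,x_0=Hx_0 .
$$
∎

### B.2 Proof of Theorem 2

*Proof of (i).* The last term of (4.4) lowers $\ell_\sigma$ by $\sigma(bu_t-m(\hat y_t))$ and leaves $L_H$ unchanged. Since $(\gamma-H)(ax_t-|bu_t|)=0$, the inequalities (A.3) and (A.4) become
$$
x_t+\ell_\sigma(\hat y_{t+1})\le L_{1+a}(\hat y_t)+\sigma\bigl(m(\hat y_t)-\delta(\hat y_t)\bigr),\qquad
x_t+L_H(\hat y_{t+1})\le L_{f(H)}(\hat y_t).
$$
By (A.5) and (B.1), every realization therefore satisfies
$$
x_t+\Phi_H(\hat y_{t+1})\le\Phi_H(\hat y_t).
$$
Summing gives $\sum_{t<T}x_t+\ell_\sigma(\hat y_T)\le Hx_0$ for both signs. The terms $bu_t-m(\hat y_t)$ are bounded in absolute value by $2ax_t$ and have conditional mean zero, so $\mathbb E\hat y_T=\mathbb Ey_T$. Taking expectations and using (3.2), the cost is at most $Hx_0$. This is optimal by Theorem 1(iv).

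*Proof of (ii).* Here $H=\gamma$, so the argument above also applies to $bu_t=m(\hat y_t)$. The last term of (4.4) then vanishes, and $\hat y_t=y_t$. If $z_t^+=z_t^-$, then $u_t=0$ and $z^+_{t+1}=z^-_{t+1}$. By induction, the input is always zero. ∎

## References

[1] A. A. Feldbaum. Dual control theory I. *Avtomatika i Telemekhanika* 21(9):1240–1249, 1960.

[2] G. Vinnicombe. Examples and counterexamples in finite $L_2$-gain adaptive control. In *Proc. 16th Int. Symp. Mathematical Theory of Networks and Systems*, 2004.

[3] A. Rantzer. Minimax adaptive control for a finite set of linear systems. In *Learning for Dynamics and Control*, pp. 893–904, PMLR, 2021.

[4] A. Rantzer. On minimax optimal dual control for fully actuated systems. In *Proc. American Control Conference*, pp. 3993–3997, 2025.

[5] A. Rantzer. Minimax optimal dual control – The single input case. arXiv:2604.18550, 2026.

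[6] A. Rantzer and M. E. Valcher. Scalable control of positive systems. *Annual Review of Control, Robotics, and Autonomous Systems* 4:319–341, 2021.

[7] F. Bencherki, T. J. Meijer and A. Rantzer. Minimax optimal dual control of positive systems: An exact solution for scalar input-sign uncertainty. arXiv preprint, August 2026.

[8] P. P. Khargonekar, K. Poolla and A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. *IEEE Transactions on Automatic Control* 30(11):1088–1096, 1985.

[9] O. Kjellqvist and A. Rantzer. Output feedback minimax adaptive control. arXiv:2409.04115, 2024.

[10] B. De Meyer. Repeated games, duality and the central limit theorem. *Mathematics of Operations Research* 21(1):237–251, 1996.

[11] L. Li, C. Langbort and J. S. Shamma. Security strategies of both players in asymmetric information zero-sum stochastic games with an informed controller. arXiv:1711.02308, 2017.
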